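# A Short Proof of the Burke–Ferris–Qian Formula for the Clarke Subdifferential of a Distance Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $C$ is a closed subset of a real normed space, that $x\notin C$ has a nearest point in $C$, and that the distance function $d_C$ is regular at $x$. A theorem of Burke, Ferris, and Qian states that the enlargement of $C$ by the radius $d_C(x)$ is then regular at $x$, and that its unit normals at $x$ are exactly the Clarke subgradients of $d_C$ at $x$. We give a short proof of the whole theorem, including its formulas involving nearest points. The proof works directly from the definitions and uses no separation theorem, compactness argument, or subdifferential calculus.

## 1. Introduction

Throughout, $X$ is a real normed linear space with closed unit ball $\mathbb B$, and $C\subset X$ is nonempty and closed. For $x\in X$ put

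$$d_C(x):=\inf_{c\in C}\|x-c\|,\qquad P_C(x):=\{c\in C:\|x-c\|=d_C(x)\},\qquad C_x:=C+d_C(x)\mathbb B .$$

When $C$ is convex and $x\notin C$, the subgradients of $d_C$ at $x$ are the unit normals to $C_x$ at $x$. The main theorem of Burke, Ferris, and Qian [3, Theorem 14] extends this description to nonconvex sets, provided that $P_C(x)\ne\varnothing$ and $d_C$ is regular at $x$. Our purpose is to prove that theorem more simply, under the same hypotheses. Section 2 identifies the tangent cone to $C_x$, and Section 3 states and proves the theorem.

The proof in [3] passes through estimates for the contingent and Clarke derivatives of $d_C$, a duality formula for the distance to a convex cone [4], and Clarke's theorem on sublevel sets together with its dual corollary [5, Theorem 2.4.7 and Corollary 1]. That corollary supplies the difficult inclusion, and it rests on the bipolar theorem and weak\* compactness. We replace it by one observation: if $u$ is the unit vector pointing from $x$ to a nearest point, then $h+d_C^0(x;h)u$ is tangent to $C_x$ for every $h$. Testing a unit normal on this vector shows that it is a subgradient.

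Later work treats other subdifferentials and more general functions. Bounkhel and Thibault [2] obtain the corresponding formula for the Fréchet subdifferential, and Bounkhel [1] and Mordukhovich and Nam [6] study enlargements for minimal time functions. Two of our ingredients have precedents in this literature. The expression for the distance to an enlargement is well known (see [6, Proposition 3.1]). The device of shifting a vector along a fixed direction until it becomes tangent is used by Nam and Zălinescu [7, proof of Theorem 3.11] for directional minimal time functions. There the direction is built into the function. Here it comes from a nearest point, and regularity makes the shift valid.

Our notation agrees with [3]. The dual space $X^*$ has norm $\|\cdot\|_0$, unit ball $\mathbb B^0$, and unit sphere $\operatorname{bdry}(\mathbb B^0)$. We write $s^+:=\max\{s,0\}$. For a Lipschitz function $f:X\to\mathbb R$, set

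$$f^0(x;h):=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+th)-f(y)}{t},\qquad f^-(x;h):=\liminf_{h'\to h,\ t\downarrow0}\frac{f(x+th')-f(x)}{t},$$

$$\partial f(x):=\{z\in X^*:\langle z,h\rangle\le f^0(x;h)\ \ \forall h\in X\}.$$

The function $f$ is *regular* at $x$ if $f^0(x;\cdot)=f^-(x;\cdot)$. The subdifferential of the norm at $w\neq0$ is

$$\partial\|w\|=\{z\in X^*:\|z\|_0=1,\ \langle z,w\rangle=\|w\|\}.$$

For a set $A\subset X$, not necessarily closed, the tangent, normal, and contingent cones at $a\in A$ are

$$\begin{aligned}
T_A(a)&:=\{h: d_A^0(a;h)\le0\},\\
N_A(a)&:=\{z:\langle z,h\rangle\le0\ \ \forall h\in T_A(a)\},\\
K_A(a)&:=\{h:\exists\, t_k\downarrow0,\ h_k\to h\text{ with }a+t_kh_k\in A\}.
\end{aligned}$$

The set $A$ is *regular* at $a$ if $T_A(a)=K_A(a)$.

Two standard consequences of these definitions will be used.

* The function $d_C^0(x;\cdot)$ is sublinear, and $|d_C^0(x;h)|\le\|h\|$. Positive homogeneity comes from rescaling $t$, and subadditivity from splitting the difference quotient for $h+h'$ at $y+th'$. The bound holds because $d_C$ is 1-Lipschitz.
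* One always has $T_A(a)\subset K_A(a)$. Indeed, $h\in T_A(a)$ gives $d_A(a+th)=o(t)$, so there are points $a_t\in A$ with $(a_t-a)/t\to h$.

## 2. The Tangent Cone to $C_x$

From now on we fix $x\notin C$ with $P_C(x)\neq\varnothing$, so that $x\in C_x$. We abbreviate

$$r:=d_C(x)>0,\qquad p(h):=d_C^0(x;h).$$

**Lemma 1.** *If $d_C$ is regular at $x$, then*

$$T_{C_x}(x)=K_{C_x}(x)=\{h:p(h)\le0\}. \tag{1}$$

*Proof.* The distance from $y$ to a ball $c+r\mathbb B$ is $(\|y-c\|-r)^+$. Taking the infimum over $c\in C$ gives $d_{C_x}=(d_C-r)^+$. Since $\alpha^+-\beta^+\le(\alpha-\beta)^+$, it follows that $d^0_{C_x}(x;h)\le p(h)^+$. Hence

$$\{h:p(h)\le0\}\subset T_{C_x}(x)\subset K_{C_x}(x).$$

If $h\in K_{C_x}(x)$, then $d_C^-(x;h)\le0$, because $d_C\le d_C(x)$ on $C_x$. By regularity, $p(h)\le0$. ∎

## 3. The Subdifferential Formulas

**Theorem 2** (Burke, Ferris, and Qian). *Let $C$ be a nonempty closed subset of a real normed linear space $X$. Suppose that $x\notin C$, that $P_C(x)\neq\varnothing$, and that $d_C$ is regular at $x$. Then $C_x$ is regular at $x$, and for every $\bar x\in P_C(x)$,*

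$$\begin{align}
\partial d_C(x)&=\operatorname{bdry}(\mathbb B^0)\cap N_{C_x}(x) \tag{2}\\
&=\partial\|x-\bar x\|\cap N_{C_x}(x) \tag{3}\\
&=\Big(\bigcap_{\bar y\in P_C(x)}\partial\|x-\bar y\|\Big)\cap N_{C_x}(x) \tag{4}\\
&\subset\bigcap_{\bar y\in P_C(x)}\big(\partial\|x-\bar y\|\cap N_C(\bar y)\big) \tag{5}\\
&\subset\partial\|x-\bar x\|\cap N_C(\bar x). \tag{6}
\end{align}$$

*Proof.* The regularity of $C_x$ is part of (1). Let $u:=(\bar x-x)/r$, a unit vector. For $0<t<r$ we have $d_C(x+tu)\le\|x+tu-\bar x\|=r-t$, so regularity gives $p(u)\le-1$. Therefore $p(su)\le-s$ for every real $s$: use homogeneity if $s\ge0$, and $p\le\|\cdot\|$ if $s<0$. Taking $s=p(h)$, we obtain $p(h+p(h)u)\le p(h)-p(h)=0$. By (1),

$$u\in T_{C_x}(x)\qquad\text{and}\qquad h+p(h)u\in T_{C_x}(x)\quad\forall h\in X. \tag{7}$$

Let $z\in\partial d_C(x)$, that is, $z\le p$. Then $z\in N_{C_x}(x)$ by (1). Also $\|z\|_0\le1$ and $\langle z,u\rangle\le-1$, so $z\in\partial\|x-\bar x\|$. Thus

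$$\partial d_C(x)\subset\partial\|x-\bar x\|\cap N_{C_x}(x)\subset\operatorname{bdry}(\mathbb B^0)\cap N_{C_x}(x).$$

Conversely, let $z\in N_{C_x}(x)$ have norm one, and put $\lambda:=-\langle z,u\rangle\le1$. Applying $z$ to the vectors in (7) gives $\lambda\ge0$ and

$$\langle z,h\rangle\le\lambda p(h)\le\lambda\|h\|\qquad\forall h\in X.$$

As $\|z\|_0=1$, this forces $\lambda=1$, and so $z\le p$. This proves (2) and (3). Intersecting (3) over all nearest points gives (4).

Finally, for $\bar y\in P_C(x)$ we have $C+(x-\bar y)\subset C_x$. Hence

$$T_C(\bar y)\subset K_C(\bar y)\subset K_{C_x}(x)=T_{C_x}(x),$$

so $N_{C_x}(x)\subset N_C(\bar y)$. This gives (5), and (6) is immediate. ∎

*Remark.* The proof in [3] uses the inclusions $\partial d_C(x)\subset N_{C_x}(x)$ and $\partial d_C(x)\subset N_C(\bar x)$, which are asserted in [3, (16) and (18)] with no regularity assumption. Both hold under the hypotheses of Theorem 2, as we have just shown. Both can fail without regularity, as the following variant of [3, Example 15] shows.

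**Example 3.** Take $X=\mathbb R$, $C=\mathbb R\setminus(-1,1)$, $x=0$, and $\bar x=1$. Near $0$ we have $d_C(y)=1-|y|$, so $\partial d_C(0)=[-1,1]$. However, $C_x=\mathbb R$, so $N_{C_x}(0)=\{0\}$, while $N_C(1)=(-\infty,0]$.

## 4. Concluding Remarks

Regularity of $d_C$ enters the argument twice, each time to turn an evident bound on $d_C^-(x;\cdot)$ into a bound on $p$. The first bound is for directions contingent to $C_x$, and the second is for the direction $u$. Everything else follows from the sublinearity of $p$ and the triangle inequality. No completeness of $X$, smoothness of the norm, or closedness of $C_x$ is needed.

The usual way to pass from (1) to (2) is to identify $N_{C_x}(x)$ with the weak\* closed cone generated by $\partial d_C(x)$, and then to remove the closure by compactness. The explicit tangent vectors in (7) make both steps unnecessary. Likewise, the identity $d_{C_x}=(d_C-r)^+$ takes the place of the general theorem on tangents to sublevel sets. These comparisons refer to the argument of [3] and the results of [5] on which it relies; we have not compared our proof line by line with those in [1, 2].
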